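\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CXX}{\mathcal{C}(\X^2)}
\newcommand{\MXX}{\mathcal{M}(\X^2)}
\newcommand{\PX}{\mathcal{P}(\X)}
\newcommand{\FM}{\mathcal{F}}
\newcommand{\OT}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\dom}{dom}

\title{One Euclidean Projection Yields the Adversarial Ground Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex regularization of optimal transport (OT) can be read as a game in which an adversary chooses the ground cost. Paty and Cuturi proved this by combining the Fenchel--Moreau theorem with Sion's minimax theorem. We give a short direct proof of their result under the same hypotheses. Compactness of the set of couplings selects finitely many test functions, and the point of least norm of a convex set in Euclidean space combines them into a nearly optimal cost. The proof invokes no minimax, duality or Hahn--Banach theorem.
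\end{abstract}

\section{Introduction}

In machine learning, optimal transport (OT) is usually solved with an extra convex term, such as an entropy~\cite{cuturi}, a squared norm~\cite{blondel} or a capacity constraint~\cite{korman}. The main theorem of Paty and Cuturi~\cite[Theorem~1]{paty} gives all these problems a common interpretation. The least value of a convex functional $F$ on couplings is the supremum of the plain transport cost over all ground costs $c$, once the price $F^*(c)$ is charged for choosing $c$.

\paragraph{Minimax and duality}
The proof in~\cite{paty} writes $F=F^{**}$ by the Fenchel--Moreau theorem, then exchanges a minimum and a supremum by Sion's theorem~\cite{sion}. Fenchel--Rockafellar duality~\cite{rockafellar} can replace the second step. Houry et al.~\cite[Theorem~2]{houry} recently used that duality to obtain a formula of the same kind for differences of convex functionals, under additional continuity assumptions. These derivations are brief because the existence of a good cost is supplied by the theorems they quote.

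\paragraph{Elementary arguments}
The quoted theorems have themselves been simplified. Simons~\cite[Theorem~10.1]{simons} gives a short proof of the Fenchel--Moreau theorem from a form of Hahn--Banach. Calder~\cite{calder}, following Nikaid\^o, proves a finite-dimensional minimax theorem by minimizing a squared violation. The ideas used below are also classical. Separating an epigraph from a convex set is the picture behind Fenchel duality~\cite{rockafellar}. Reduction to finitely many functions by compactness appears in Fan's minimax theorem~\cite{fan}, and our covering argument is the usual one for a compact set and a disjoint closed set~\cite[Theorem~1.10]{rudin}. Von Neumann and Morgenstern~\cite[\S16]{vnm} already use a nearest point to produce a linear inequality. What we add is an arrangement of these ideas that proves the whole theorem at once.

\paragraph{Contributions}
Our aim is a proof that leaves no convex analysis to a citation.
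\begin{enumerate}
\item We prove the theorem of~\cite{paty} in full from one finite subcover and one Euclidean projection, and compare this with the other routes (\S\ref{sec:adversarial}).
\item We show on examples that the theorem contains the Fenchel--Moreau identity on the domain of $F$, that the proof also covers Polish spaces, and that the choice of topology matters (\S\ref{sec:examples}).
\end{enumerate}

\section{Background and Notations}\label{sec:background}

Throughout, $\X$ is a compact Hausdorff space and $\CXX$ is the Banach space of continuous real functions on $\X^2$. As in~\cite{paty}, the space $\MXX$ of finite signed measures is identified with the dual of $\CXX$, so measures are understood to be regular. The probability measures on $\X$ form the set $\PX$. Bold letters stand for vectors. For a finite tuple $\bff=(f_1,\dots,f_n)$ of functions in $\CXX$, the integral $\int \bff\,d\sigma\in\R^n$ is taken coordinatewise.

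\paragraph{Topology on Measures}
We give $\MXX$ the weak-$*$ topology. By definition, the open sets
\begin{equation}\label{eq:nbhd}
\Big\{\sigma\in\MXX : \Big\|\int \bff\,d(\rho-\sigma)\Big\|_\infty<1\Big\},
\end{equation}
with $\bff$ ranging over finite tuples, form a neighborhood base at $\rho$. Rescaling $\bff$ allows any positive radius in place of $1$. Compactness and lower semicontinuity (lsc) refer to this topology.

\paragraph{Couplings}
For $\mu,\nu\in\PX$, let $\Pi(\mu,\nu)$ be the set of probability measures on $\X^2$ with marginals $\mu$ and $\nu$. Positivity and the marginal constraints are linear conditions tested against continuous functions, so $\Pi(\mu,\nu)$ is a closed convex subset of the unit ball of $\MXX$. That ball is compact by the Banach--Alaoglu theorem~\cite[Theorem~3.15]{rudin}. Hence $\Pi(\mu,\nu)$ is compact. This fact, also used in~\cite{paty}, is all we need from functional analysis.

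\paragraph{Transport Cost and Conjugate}
For $F:\MXX\to\R\cup\{+\infty\}$ and $c\in\CXX$, set $\dom F=\{F<+\infty\}$ and
\[
\OT_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi,
\qquad
F^*(c)=\sup_{\sigma\in\dom F}\Big[\int c\,d\sigma-F(\sigma)\Big].
\]

\section{Ground Cost Adversarial Transport by Projection}\label{sec:adversarial}

\subsection{Statement and Proof}

\begin{definition}
For $\mu,\nu\in\PX$, the class $\FM(\mu,\nu)$ consists of the convex lsc functions $F:\MXX\to\R\cup\{+\infty\}$ that are finite at some $\pi_0\in\Pi(\mu,\nu)$. For such $F$, put
\[
\W_F(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}F(\pi).
\]
\end{definition}

An lsc function attains its minimum on a nonempty compact set, so $\W_F(\mu,\nu)$ is a real number, at most $F(\pi_0)$.

\begin{theorem}[Paty and Cuturi~\cite{paty}]\label{thm:main}
Let $\mu,\nu\in\PX$ and $F\in\FM(\mu,\nu)$. Then
\begin{equation}\label{eq:main}
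\W_F(\mu,\nu)=\sup_{c\in\CXX}\big[\OT_c(\mu,\nu)-F^*(c)\big],
\end{equation}
and the function being maximized is concave.
\end{theorem}

\begin{proof}
Abbreviate $\Pi=\Pi(\mu,\nu)$ and $\W=\W_F(\mu,\nu)$. By the definitions,
\begin{equation}\label{eq:J}
J(c):=\OT_c(\mu,\nu)-F^*(c)=\inf_{\pi\in\Pi,\ \sigma\in\dom F}\Big[F(\sigma)+\int c\,d(\pi-\sigma)\Big].
\end{equation}
So $J$ is concave, being an infimum of affine functions, and taking $\sigma=\pi$ gives $J\le\W$. Now fix a real $t<\W$, and $\delta>0$ with $t+\delta<\W$. It suffices to find $c$ with $J(c)\ge t$.

\medskip\noindent\emph{Step 1: cover.} There is a finite tuple $\bff=(f_1,\dots,f_n)$ such that, for all $\pi\in\Pi$ and $\sigma\in\MXX$,
\begin{equation}\label{eq:finite}
\Big\|\int\bff\,d(\pi-\sigma)\Big\|_\infty<1\quad\Longrightarrow\quad F(\sigma)>t+\delta.
\end{equation}
Indeed, $\{F>t+\delta\}$ is open and contains $\Pi$. So each $\rho\in\Pi$ has a tuple $\bff_\rho$ such that $\|\int\bff_\rho\,d(\rho-\sigma)\|_\infty<2$ implies $F(\sigma)>t+\delta$. Finitely many of the open sets $U_\rho=\{\pi:\|\int\bff_\rho\,d(\rho-\pi)\|_\infty<1\}$ cover $\Pi$. Let $\bff$ be the concatenation of their tuples. Any $\pi\in\Pi$ lies in one of these $U_\rho$, and the premise of~\eqref{eq:finite} then gives $\|\int\bff_\rho\,d(\rho-\sigma)\|_\infty<1+1$, as required.

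\medskip\noindent\emph{Step 2: project.} Since $\Pi$ and $F$ are convex, so is the nonempty set
\[
Z=\Big\{\Big(\int\bff\,d(\pi-\sigma),\ r\Big):\ \pi\in\Pi,\ \sigma\in\dom F,\ r\ge F(\sigma)-t\Big\}\subset\R^{n}\times\R.
\]
Let $\bp=(\ba,b)$ be a point of least Euclidean norm in its closure. By~\eqref{eq:finite}, all points of $Z$ have norm at least $\min(1,\delta)$, so $\bp\ne0$. For $\bz\in Z$, the function $\lambda\mapsto\|\bp+\lambda(\bz-\bp)\|_2^2$ on $[0,1]$ is smallest at $0$. Its derivative there is nonnegative, that is, $\langle\bp,\bz\rangle\ge\|\bp\|_2^2>0$. In particular,
\begin{equation}\label{eq:key}
\int\langle\ba,\bff\rangle\,d(\pi-\sigma)+b\,\big(F(\sigma)-t\big)>0
\qquad\text{for all }\pi\in\Pi,\ \sigma\in\dom F.
\end{equation}
Taking $\pi=\sigma=\pi_0$ shows that $b>0$, because $F(\pi_0)>t$. Divide~\eqref{eq:key} by $b$ and compare with~\eqref{eq:J}: the continuous cost $c=\frac1b\sum_{i=1}^n a_if_i$ satisfies $J(c)\ge t$.
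\end{proof}

The statement for regularized OT follows by the same substitution as in~\cite{paty}.

\begin{corollary}
If $R\in\FM(\mu,\nu)$, $c_0\in\CXX$ and $\varepsilon>0$, then
\[
\min_{\pi\in\Pi(\mu,\nu)}\Big[\int c_0\,d\pi+\varepsilon R(\pi)\Big]
=\sup_{c\in\CXX}\Big[\OT_c(\mu,\nu)-\varepsilon R^*\Big(\frac{c-c_0}{\varepsilon}\Big)\Big].
\]
\end{corollary}

\begin{proof}
The function $F(\sigma)=\int c_0\,d\sigma+\varepsilon R(\sigma)$ belongs to $\FM(\mu,\nu)$. Factoring $\varepsilon$ out of the supremum that defines $F^*$ gives $F^*(c)=\varepsilon R^*((c-c_0)/\varepsilon)$. Insert this in~\eqref{eq:main}.
\end{proof}

\subsection{Comparison With Other Proofs}

A proof that quotes general theorems can take fewer lines than the one above. We compare complete arguments, starting from the compactness of $\Pi(\mu,\nu)$.

\paragraph{Through the biconjugate}
The proof in~\cite{paty} and its Fenchel--Rockafellar variant have two stages. They first obtain affine minorants of $F$ that are good at individual couplings, which is the identity $F=F^{**}$. A second theorem then provides one minorant that is good at all couplings together. The usual proof of the first stage needs Hahn--Banach separation, and a separate treatment of vertical hyperplanes at points where $F=+\infty$. Our proof produces the common minorant directly. The vertical case $b=0$ is excluded by the single substitution $\pi=\sigma=\pi_0$.

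\paragraph{Through one separation}
The most economical textbook route we know is to separate the epigraph of $F$ strictly from the compact set $\Pi(\mu,\nu)\times\{t\}$. It has the same geometry as our proof, but the work is done by the separation theorem for locally convex spaces~\cite[Theorem~3.4(b)]{rudin}. The standard proof of that theorem already contains the covering argument of Step~1. It then needs a Minkowski gauge and the Hahn--Banach extension theorem. Afterwards, one must still show that the separating functional is integration against a continuous function~\cite[Theorem~3.10]{rudin}. Step~2 replaces the gauge, the extension and the representation by the derivative of a quadratic polynomial, and the cost is continuous by construction.

\section{Examples}\label{sec:examples}

The first example shows how much any proof of Theorem~\ref{thm:main} has to establish.

\begin{example}[Dirac Marginals]
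Let $G:\MXX\to\R\cup\{+\infty\}$ be convex and lsc, and let $\sigma_0\in\dom G$. Take $\mu=\nu=\delta_x$, whose only coupling is $\pi_0=\delta_{(x,x)}$, and put $F(\sigma)=G(\sigma-\pi_0+\sigma_0)$. Then $F^*(c)=G^*(c)+\int c\,d(\pi_0-\sigma_0)$, and~\eqref{eq:main} becomes
\[
G(\sigma_0)=\sup_{c\in\CXX}\Big[\int c\,d\sigma_0-G^*(c)\Big].
\]
Every proof of the theorem therefore proves the Fenchel--Moreau identity on $\dom G$. In ours, the only extra work for general marginals is the finite subcover.
\end{example}

The other two examples concern the hypotheses.

\begin{example}[Polish Spaces]
Let $\X$ be Polish. Replace $\CXX$ by the bounded continuous functions, and let them define the topology on finite signed Borel measures through~\eqref{eq:nbhd}. The set $\Pi(\mu,\nu)$ is still convex and compact~\cite[proof of Theorem~4.1]{villani}. Our proof used nothing else about $\X$, so it gives~\eqref{eq:main} without change.
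\end{example}

\begin{example}[Total Variation Topology]
Lower semicontinuity must be read in the weak-$*$ sense, both here and in~\cite{paty}. On $\X=[0,1]$, the functional $F(\sigma)=\sigma(\{(0,0)\})$ is linear and continuous in total variation. Any continuous $c$ differs from the indicator of $\{(0,0)\}$ at some point $w$. Testing with $\sigma=\lambda\delta_w$, $\lambda\in\R$, gives $F^*(c)=+\infty$. The right side of~\eqref{eq:main} is then $-\infty$, while the left side lies in $[0,1]$.
\end{example}

\section{Conclusion}

The adversarial description of convex transport problems follows from the compactness of the set of couplings and the existence of a nearest point in a closed subset of $\R^{n+1}$. For each level below the optimal value, the coordinates of that point give a ground cost that certifies the level. The number $n$ of test functions comes from a subcover and is not quantified. Bounding it for particular regularizers would indicate how large a parametric family of costs an adversary needs.

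\begin{thebibliography}{99}

\bibitem{blondel} M.~Blondel, V.~Seguy and A.~Rolet. Smooth and sparse optimal transport. In \emph{AISTATS}, 2018.

\bibitem{calder} J.~Calder. An elementary proof of a minimax theorem. arXiv:2511.19416, 2025.

\bibitem{cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In \emph{NIPS}, 2013.

\bibitem{fan} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem{houry} G.~Houry, F.~Genans, J.~Feydy and F.-X.~Vialard. A unified dual method for matching problems. arXiv:2609.39339, 2026.

\bibitem{korman} J.~Korman and R.~J.~McCann. Optimal transportation with capacity constraints. \emph{Trans. Amer. Math. Soc.}, 367:1501--1521, 2015.

\bibitem{paty} F.-P.~Paty and M.~Cuturi. Regularized optimal transport is ground cost adversarial. In \emph{ICML}, 2020. arXiv:2002.03967.

\bibitem{rockafellar} R.~T.~Rockafellar. Extension of Fenchel's duality theorem for convex functions. \emph{Duke Math. J.}, 33:81--89, 1966.

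\bibitem{rudin} W.~Rudin. \emph{Functional Analysis}, 2nd edition. McGraw-Hill, 1991.

\bibitem{simons} S.~Simons. Banach SSD spaces and classes of monotone sets. arXiv:0908.0383, 2009.

\bibitem{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{vnm} J.~von Neumann and O.~Morgenstern. \emph{Theory of Games and Economic Behavior}. Princeton University Press, 1944.

\end{thebibliography}

\end{document}
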